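\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\inter}{int}

\title[Convergence sets]{Convergence sets of $\cL^1$ limit solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
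For the impulsive Cauchy problem
$$\dot x=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad x(a)=\bar x,$$
a {\em limit solution} is approximated by classical trajectories in $L^1$ and at any one prescribed time. It is {\em simple} if one sequence serves all times. With $u$ ranging in a convex body, we ask which sets $S$ of times can be served by one sequence.

i) Suppose that the $g_\alpha$ are smooth, that their brackets have constant rank, and that the orbit closures are the level sets of a smooth map obeying a linear error bound. Then $S$ can be served if and only if the solution is the limit, in $L^1$ and on $S$, of equibounded continuous maps, and a local quotient equation holds near all points of $S$ outside a meager set. This characterizes the simple limit solutions of such systems. The second condition is redundant when the orbits are closed, but in general even a real analytic limit solution can fail to be simple.

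ii) For an arbitrary system, the subsets of a countable set of times that can be served form a hereditary $F_\sigma$ family containing the singletons. One smooth system in $\R^4$ realizes every such family, on any countable subset of a fixed subinterval. Already two times can be incompatible, which produces an infimum gap in a problem without state or endpoint constraints.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Convergence sets}

An input $u$ that is merely integrable does not determine, in any classical way, an output of the system
\begin{align}
\label{E}\tag{E}\dot x&=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\quad t\in[a,b],\\
\label{IC}\tag{IC}x(a)&=\bar x.
\end{align}
Aronna and Rampazzo \cite{AR} define outputs by density. The distinctive feature of their {\em limit solutions} is that the approximating trajectories may depend on the time at which the solution is evaluated. The purpose of this paper is to find out how much of this dependence is really needed.

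We fix $\bar x$ and the ordinary control $v$, and treat input and output together, as a pair $z=(u,x)$. A {\em classical trajectory} is an absolutely continuous pair solving \eqref{E}-\eqref{IC}, with $u$ taking values in the control set $U$.

\begin{definition}\label{def:conv}
Let $z\in\cL^1([a,b];U\times\R^n)$ and $S\subset[a,b]$.
\begin{enumerate}
\item {\sc (Convergence set)} $S$ is a {\em convergence set} of $z$ if there are equibounded classical trajectories $z_k$ such that
\begin{equation}\label{conv}
\|z_k-z\|_1\to0,\qquad z_k(t)\to z(t)\quad\text{for all }t\in S.
\end{equation}
\item {\sc (Class one)} $z$ is {\em of class one along $S$} if \eqref{conv} holds for some equibounded continuous maps $z_k:[a,b]\to\R^{m+n}$.
\end{enumerate}
\end{definition}

In these terms, \cite[Definition 1.1]{AR} says that $z$ is a {\em limit solution} if every singleton is a convergence set, and a {\em simple} limit solution if $[a,b]$ is one. Two kinds of information on this distinction are available.
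\begin{itemize}
\item[(i)] Simple limit solutions whose approximating inputs have equibounded variation are the graph completion solutions \cite{AR}. Motta and Sartori \cite{MS1,MS2} extended this to variations that blow up at the final time, and to approximations in which $v$ varies too.
\item[(ii)] A simple limit solution is of Baire class one. Hence inputs like the Dirichlet function force the sequence to depend on the time \cite[Example 2.1]{AR}.
\end{itemize}

The obstruction in (ii) has nothing to do with the dynamics. Is it the only one? In particular, is every finite set a convergence set? The latter question concerns optimal control directly, since the problem that motivates the definition in \cite[Example 2.1]{AR} has a cost depending on the state at finitely many times. We are not aware of earlier work on either question.

We take $U$ compact and convex, with nonempty interior. Two further hypotheses, stated in Subsection \ref{sec:hyp}, enter some of the results. Hypothesis (CR) says that the $g_\alpha$ are smooth and their brackets have constant rank. Hypothesis (Q) says, in a quantitative form, that the closures of the orbits are the level sets of a smooth map. The answers are as follows.
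\begin{itemize}
\item[a)] {\it (Characterization)} Under (CR) and (Q), $S$ is a convergence set of a limit solution $z$ if and only if $z$ is of class one along $S$ and solves a local quotient equation near every point of $S$ outside a meager set (Theorem \ref{th:main}). Thus all finite sets are convergence sets, and simple limit solutions have an intrinsic description, with no bound on variations (Corollary \ref{cor:simple}).
\item[b)] {\it (A second obstruction)} Under (CR) and (Q), every bounded limit solution of Baire class one is simple, for all drifts and initial values, precisely when the orbits are closed (Theorem \ref{th:closed}). There is a real analytic system satisfying (CR) and (Q) with a real analytic limit solution whose convergence sets are exactly the meager sets (Example \ref{ex:torus}).
\item[c)] {\it (Universality)} For a general system, the convergence sets of a limit solution inside a countable set $T$ form a hereditary $F_\sigma$ family containing the singletons. One smooth system on $[0,3]$ realizes all such families, for every countable $T\subset[1,2]$ (Theorem \ref{th:univ}). Two times can be incompatible even for a planar analytic system (Example \ref{ex:two}).
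\end{itemize}

The quotient equation goes back to Bressan and Rampazzo \cite{BR}, who factor the state space locally along the brackets and prove a density theorem; see also \cite{SL} for approximation by oscillating controls. Our preliminary Theorem \ref{th:limit} is an everywhere defined density result of the same kind. In \cite[Section 6.1]{AR} it is conjectured that the solutions of \cite{BR} are limit solutions, probably simple ones. Remark \ref{rem:BR} addresses this when the factorization is global.

On the topological side, the closest result is due to Fosgerau \cite{Fos}: the maps of the first Borel class from $[0,1]$ into a complete metric space $Y$ are all pointwise limits of paths in $Y$ if and only if $Y$ is connected and locally connected (see also \cite{Ves,Kar}). Item b) is an analogue for control systems. Item a) goes on to identify the approximable maps when local connectedness fails, and does so in the presence of a drift, which carries the approximations from one orbit to another.

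The paper is organized as follows. Section \ref{sec:conv} begins with an example and then states the characterization and its consequences. Section \ref{sec:closed} compares closed and nonclosed orbits. Section \ref{sec:general} treats general systems. The results left unproved in Section \ref{sec:conv} are proved in Section \ref{sec:proofs}, and Section \ref{sec:open} lists two open questions.

\subsection{Notation}

As in \cite{AR}, $\cL^1$ denotes the everywhere defined integrable maps, and $\|\cdot\|_1$ is the $L^1$ seminorm. A set of times is {\em meager} if it is a countable union of nowhere dense subsets of $[a,b]$. For $p=(u,x)$ we set
$$F(t,p):=\big(0,f(t,x,u,v(t))\big),\qquad G_\alpha(p):=(e_\alpha,g_\alpha(x)),$$
where $(e_\alpha)$ is the canonical basis of $\R^m$. Then \eqref{E} reads $\dot z=F(t,z)+\sum_\alpha G_\alpha(z)\dot u_\alpha$.

A {\em horizontal path} is an absolutely continuous map $\gamma:[0,1]\to U\times\R^n$ with $\gamma'=\sum_\alpha G_\alpha(\gamma)\varphi_\alpha'$, where $\varphi$ is the $u$-component of $\gamma$. Such paths can be reversed and concatenated. The {\em orbit} $\cO(p)$ is the set of endpoints of horizontal paths starting at $p$. We write $\cO_R(p)$ when only paths with $|\gamma|\le R$ are allowed.

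\subsection{Hypotheses}\label{sec:hyp}

The following conditions are always in force.
\begin{itemize}
\item[(i)] $U\subset\R^m$ is compact and convex, with nonempty interior. The control $v$ is measurable, with values in a compact set $V$.
\item[(ii)] $f$ is measurable in $t$, continuous in $(x,u,v)$, and locally Lipschitz in $(x,u)$ uniformly in $(t,v)$. The $g_\alpha$ are of class $C^1$.
\item[(iii)] $|f|$ and the $|g_\alpha|$ are bounded by a constant multiple of $1+|(x,u)|$.
\end{itemize}
In \cite{MS1,MS2} the approximating inputs must also satisfy $u_k(a)=u(a)$. Our results hold with either convention, with the same proofs.

\subsubsection{Constant rank and global quotient}

Let $\Omega\subset\R^n$ be a closed smooth submanifold, containing $\bar x$, to which $f$ and the $g_\alpha$ are tangent. The basic case is $\Omega=\R^n$. Set
$$M:=U\times\Omega,\qquad M_R:=\{p\in M:|p|\le R\}.$$
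Classical trajectories take values in $M$, hence so do limit solutions. Kernels of differentials are always taken in the tangent spaces of $\R^m\times\Omega$.

\medskip
\noindent{\bf Hypothesis (CR):} The $g_\alpha$ are of class $C^\infty$, and the span $\cD(x)$ of their iterated Lie brackets of length at least two has constant dimension for $x\in\Omega$.

\medskip
Under (CR), the values of the Lie algebra generated by the $G_\alpha$ form an involutive distribution of constant rank on $\R^m\times\Omega$, namely
$$\Delta(p)=\operatorname{span}\{G_1(p),\dots,G_m(p)\}\oplus\big(\{0\}\times\cD(x)\big).$$
We denote its codimension by $\kappa$.

\medskip
\noindent{\bf Hypothesis (Q):} There is a smooth map $\pi:\R^{m+n}\to\R^d$ such that $D\pi\,G_\alpha=0$ on $\R^m\times\Omega$ for all $\alpha$, and for every $R$ there are $R'\ge R$ and $C$ with
\begin{equation}\label{errorbound}
\dist\big(q,\cO_{R'}(p)\big)\le C\,|\pi(p)-\pi(q)|\qquad\text{for all }p,q\in M_R.
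\end{equation}

Neither hypothesis involves the drift. Both hold for smooth commuting fields, when $\cD\equiv\R^n$, and for the fields $g_\alpha$ of \cite[Example 2.1]{AR}; see Remark \ref{rem:BR}. They also allow orbits that are not closed.

\section{Convergence sets}\label{sec:conv}

\subsection{An example}

We build approximations from graph completion solutions with piecewise constant input. A {\em broken trajectory} consists of
\begin{itemize}
\item a partition $a=t_0<\dots<t_N=b$, with {\em cells} $I_i=[t_i,t_{i+1}[$, the last one being closed;
\item a map $w:[a,b]\to U\times\R^n$ with $w(a)\in U\times\{\bar x\}$ that solves $\dot w=F(t,w)$ on each cell;
\item for each {\em node} $t_i$, $0<i<N$, a horizontal path $\gamma_i$ from $w(t_i-)$ to $w(t_i)$.
\end{itemize}

\begin{lemma}\label{lem:smooth}
Let $w$ be a broken trajectory and $\eps>0$. For all small $\delta>0$ there is a classical trajectory $z^\delta$ with $z^\delta(a)=w(a)$ that stays within $\eps$ of the image of $\gamma_i$ on each {\em transition interval} $]t_i-\delta,t_i[$, and satisfies $|z^\delta-w|\le\eps$ elsewhere.
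\end{lemma}

\begin{proof}
Set $\gamma_i^\delta(t):=\gamma_i(1+(t-t_i)/\delta)$. As input take the $u$-component of $\gamma_i^\delta$ on $[t_i-\delta,t_i]$, and that of $w$ elsewhere. Its variation does not depend on $\delta$, so the resulting trajectories $z^\delta$ stay in a fixed ball. There $F$ is bounded and all fields are Lipschitz. Gronwall's inequality gives, with $c$ independent of $\delta$,
$$|z^\delta-\gamma_i^\delta|\le c\big(|z^\delta(t_i-\delta)-w(t_i-)|+\delta\big)\quad\text{on }[t_i-\delta,t_i],$$
and $|z^\delta-w|\le c|z^\delta(t_i)-w(t_i)|$ from $t_i$ up to the next transition interval, or up to $b$. By induction on $i$, all these errors are $O(\delta)$.
\end{proof}

\begin{remark}\label{rem:countable}
The transition intervals miss a given finite set when $\delta$ is small. So a countable set $S$ is a convergence set of $z$ if, for each finite $S_0\subset S$ and each $\eps>0$, some broken trajectory is $\eps$-close to $z$ on $S_0$ and in $L^1$, with a bound on $w$ and the $\gamma_i$ that is independent of $S_0$ and $\eps$.
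\end{remark}

\begin{example}\label{ex:two}
On $[0,4]$, with $U=[-1,1]^2$, $x=(s,y)\in\R^2$ and $\bar x=0$, consider
$$\dot s=\dot u_1,\qquad \dot y=(1-t)\sin^2s+y\sin s\;\dot u_2.$$
Let $z=(u,s,y)$ vanish identically, except that $y(2)=-1$ and $y(3)=1$.

\smallskip
\noindent{\bf Fact 1.} {\em $z$ is a limit solution.}

The zero trajectory serves every time other than $2$ and $3$. For the time $2$, jump along a segment to $u=(1,0)$ at $t=1$, and jump back at $t=1+\eps$. The system is then at rest, with $s=0$ and $y=-\frac12\eps^2\sin^21$. For $0<\ell\le1$, the polygonal loop with vertices $(0,0)$, $(1,0)$, $(1,\ell)$, $(0,\ell)$ multiplies $y$ by $e^{\ell\sin1}$, and $|y|$ does not decrease along it. At $t=2$ use finitely many such loops to reach $y=-1$, and undo them at $t=2+\eps$. Remark \ref{rem:countable} applies as $\eps\to0$. For the time $3$, hold $u=(1,0)$ on $[1-\eps,1[$ instead, which makes $y$ positive, and use the loops at $t=3$.

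\smallskip
\noindent{\bf Fact 2.} {\em $\{2,3\}$ is not a convergence set.}

Along a classical trajectory, $y$ solves on $[2,3]$ a scalar linear equation with nonpositive forcing. Hence $y(2)<0$ implies $y(3)<0$.

\smallskip
Consequently the cost
$$(y(2)+1)^2+(y(3)-1)^2$$
has minimum $1$ over classical trajectories, and over simple limit solutions, while its minimum over limit solutions is $0$. Infimum gaps caused by constraints are known \cite{AMR,MS2}. This one is caused by the dependence of the sequence on the time. The device of amplifying a small displacement by loops appears, for another purpose, in \cite[Example 1]{MS2}.

Hypothesis (CR) alone does not prevent this. Add a variable $\omega\in\mathbb C$ with $\dot\omega=\mathrm i\,\omega\sin s\,\dot u_2$ and $\omega(0)=1$. Then (CR) holds on $\Omega=\R^2\times\{|\omega|=1\}$, where $\cD$ is spanned by $(0,y,\mathrm i\omega)$. Both facts remain true for $z$ completed by $\omega\equiv1$: it is enough to choose $\eps$ with $\frac12\eps^2\sin^21=e^{-2\pi k}$, $k\in\N$.
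\end{example}

\subsection{Characterization}

Under (CR) and (Q), limit solutions are described by a global quotient equation.

\begin{theorem}\label{th:limit}
Assume (CR) and (Q). A map $z=(u,x)\in\cL^1([a,b];M)$ is a limit solution if and only if it is essentially bounded, $x(a)=\bar x$, and
\begin{equation}\label{QE}
\pi(z(t))=\pi(z(a))+\int_a^tD\pi(z(r))\,F(r,z(r))\,dr\qquad\text{for all }t\in[a,b].
\end{equation}
\end{theorem}

Convergence sets are governed instead by {\em local} first integrals of the $G_\alpha$, which can be more numerous than the global ones.

\begin{definition}
Assume (CR). A {\em flow box} is a pair $(W,\theta)$, with $W\subset M$ relatively open, $\diam W\le1$ and $\theta\in C^\infty(\R^{m+n};\R^\kappa)$, such that $\ker D\theta=\Delta$ on $W$ and the following holds for some constant $C_W$. For all $p,q\in W$ there is a horizontal path $\gamma$ in $W$ from $p$ to a point $p'$ with
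\begin{equation}\label{box}
\theta(p')=\theta(p),\quad|p'-q|\le C_W|\theta(p)-\theta(q)|,\quad\diam\gamma\le C_W|p-q|.
\end{equation}
\end{definition}

In particular, two points of $W$ with the same value of $\theta$ lie on the same orbit.

\begin{lemma}\label{lem:box}
Assume (CR). Let $p_0\in M$, and let $\theta\in C^\infty(\R^{m+n};\R^\kappa)$ satisfy $\ker D\theta=\Delta$ near $p_0$ in $\R^m\times\Omega$. Then $(W,\theta)$ is a flow box for some neighborhood $W$ of $p_0$.
\end{lemma}

By Frobenius' theorem, such a $\theta$ exists for every $p_0$.

\begin{definition}
An open interval $J\subset\,]a,b[$ is {\em regular} for $(z,S)$ if there are a flow box $(W,\theta)$, a compact set $K\subset W$ and an absolutely continuous map $\eta:J\to\R^\kappa$ such that
\begin{gather}
\label{reg1}z(t)\in K,\quad\theta(z(t))=\eta(t)\qquad\text{for a.e. }t\in J\text{ and all }t\in S\cap J,\\
\label{reg2}\dot\eta(t)=D\theta(z(t))\,F(t,z(t))\qquad\text{for a.e. }t\in J.
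\end{gather}
The union of the regular intervals is denoted by $\Reg(z,S)$.
\end{definition}

\begin{theorem}\label{th:main}
Assume (CR) and (Q), and let $z$ be a limit solution. A set $S\subset[a,b]$ is a convergence set of $z$ if and only if
\begin{itemize}
\item[(A)] $z$ is of class one along $S$, and
\item[(B)] $S\setminus\Reg(z,S)$ is meager.
\end{itemize}
The two conditions are necessary under (CR) alone.
\end{theorem}

Lemma \ref{lem:box} and Theorems \ref{th:limit} and \ref{th:main} are proved in Section \ref{sec:proofs}.

\begin{remark}\label{rem:AB}
If $S$ is countable, (B) is automatic. So is (A), provided $z$ is essentially bounded and is bounded on $S$. Indeed, take equibounded continuous approximations of $z$ in $L^1$, and correct the $k$-th one on intervals of total length $1/k$ around the first $k$ points of $S$. If $S=[a,b]$, truncation and dominated convergence show that (A) means that $z$ is bounded and of Baire class one.
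\end{remark}

\subsection{Simple limit solutions and consistency}

Since a closed set is meager exactly when it is nowhere dense, we obtain the following.

\begin{corollary}\label{cor:simple}
Assume (CR) and (Q), and let $z$ be a limit solution.
\begin{itemize}
\item[(i)] A countable set is a convergence set if and only if $z$ is bounded on it. In particular, every finite set is a convergence set.
\item[(ii)] $z$ is simple if and only if it is bounded and of Baire class one, and $\Reg(z,[a,b])$ is dense in $[a,b]$.
\end{itemize}
\end{corollary}

For an absolutely continuous pair $(u,x)$, the consistency theorem of \cite{AR} says that a limit solution is classical if the system is commutative or the solution is BV simple. For solutions that are merely simple, consistency survives in the following form.

\begin{corollary}\label{cor:cons}
Assume (CR) and (Q). An absolutely continuous limit solution $(u,x)$ is simple if and only if
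\begin{equation}\label{incl}
\dot x-f(t,x,u,v)-\sum_{\alpha=1}^mg_\alpha(x)\dot u_\alpha\in\cD(x)
\end{equation}
at almost every point of some dense open subset of $[a,b]$.
\end{corollary}

\begin{proof}
Relation \eqref{incl} says that $\dot z-F(t,z)\in\Delta(z)$. While $z$ is in a flow box $(W,\theta)$, this is \eqref{reg2} for $\eta=\theta\circ z$. Since $z$ is continuous, $\Reg(z,[a,b])$ is therefore the largest open subset of $]a,b[$ on which \eqref{incl} holds almost everywhere.
\end{proof}

\section{Closed and nonclosed orbits}\label{sec:closed}

\subsection{When condition (B) is redundant}

\begin{proposition}\label{prop:closed}
Assume (CR), and let $\pi$ be smooth with $D\pi\,G_\alpha=0$ on $\R^m\times\Omega$ for all $\alpha$.
\begin{itemize}
\item[(i)] If $\ker D\pi=\Delta$ on $M$ and the level sets of $\pi$ in $M$ are connected, then these level sets are the orbits, and $\pi$ satisfies (Q).
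\item[(ii)] If $\pi$ satisfies (Q) and the orbits in $M$ are closed, then $\ker D\pi=\Delta$ on $M$.
\end{itemize}
\end{proposition}

\begin{proof}
One always has $\ker D\pi\supset\Delta$. Where equality holds, Lemma \ref{lem:box} gives a flow box whose map $\theta$ consists of $\kappa$ components of $\pi$.

(i) These flow boxes show that each orbit is open in its level set. By connectedness the two coincide. By compactness, it is enough to prove \eqref{errorbound} near each pair $(p_0,q_0)\in M_R\times M_R$. If $\pi(p_0)\ne\pi(q_0)$, use $p\in\cO_R(p)$. Otherwise let $\varphi$ be the input of a horizontal path from $p_0$ to $q_0$. Starting from $p$ near $p_0$, move $u$ along a segment to $\varphi(0)$ and then apply $\varphi$. The resulting path stays in a fixed ball and ends at a point $\tilde p$ near $q_0$ with $\pi(\tilde p)=\pi(p)$. Now apply \eqref{box} to $\tilde p$ and $q$.

(ii) Let $M^\circ:=\inter U\times\Omega$. Each leaf of $\Delta$ in $M^\circ$ lies in an orbit, by Lemma \ref{lem:box}. Conversely, a horizontal path with ends in $M^\circ$ is covered by a finite chain of plaques of the charts used to prove that lemma. Each plaque meets $M^\circ$ in a connected set. Consecutive plaques share a point of $M$, hence also a point of $M^\circ$, as one sees by moving $u$ slightly inward. Thus the leaves in $M^\circ$ are the sets $\cO(p)\cap M^\circ$. They are closed, and a closed leaf of a foliation is an embedded submanifold \cite[Chapter III]{CLN}.

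Let $p\in M^\circ$, and let $q(r)$ be a smooth curve in $M^\circ$ with $q(0)=p$ and $q'(0)\in\ker D\pi(p)$. By \eqref{errorbound}, $\dist(q(r),\cO(p))=o(r)$. Hence $q'(0)$ is tangent to the leaf, and $\ker D\pi=\Delta$ on $M^\circ$. Any other point of $M$ is carried into $M^\circ$ by the flow of a linear combination of the $G_\alpha$. This flow preserves $\pi$, hence the dimension of $\ker D\pi$.
\end{proof}

\begin{theorem}\label{th:closed}
Assume (CR) and (Q).
\begin{itemize}
\item[(i)] If all orbits in $M$ are closed, then (A) implies (B) for every limit solution and every $S$. In particular, a limit solution is simple if and only if it is bounded and of Baire class one.
\item[(ii)] If some orbit in $M$ is not closed then, for $f=0$ and a suitable $\bar x\in\Omega$, there is a bounded limit solution of Baire class one that is not simple.
\end{itemize}
\end{theorem}

\begin{proof}
(i) A subsequence of the maps in (A) converges to $z$ on a set $E\supset S$ of full measure. By Lemma \ref{lem:baire} below, $z|_E$ is continuous outside a meager set. Let $t\in S\,\cap\,]a,b[$ be a point of continuity. By Proposition \ref{prop:closed}(ii), $z(t)$ lies in a flow box $(W,\theta)$ with $\theta$ made of components of $\pi$. For a small interval $J\ni t$, the set $z(E\cap J)$ lies in a compact subset of $W$. By \eqref{QE}, $J$ is regular, with $\eta=\theta\circ z$.

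(ii) We use a test function of the kind found in \cite[Lemma 8]{Kar}. Let $\cO$ be an orbit containing points $q_i$ that tend to some $q\notin\cO$, and let $\bar x$ be the $x$-component of $q$. Let $(r_i)$ be a dense sequence of distinct points of $]a,b[$. Set $z(r_i):=q_i$, and $z:=q$ elsewhere. Being a uniform limit of maps with finitely many discontinuities, $z$ is of Baire class one. Since $\pi\circ z$ is constant, $z$ is a limit solution. On an interval regular for $(z,[a,b])$ the map $\eta$ would be constant. Then $q$ and some $q_i$ would lie in one flow box with $\theta(q)=\theta(q_i)$, which forces $q\in\cO$. So there is no regular interval, and $z$ is not simple.
\end{proof}

\begin{remark}\label{rem:BR}
Suppose that (CR) holds on $\R^n$ and that the leaves of $\cD$ are the fibers of a surjective submersion $\Lambda:\R^n\to\R^\kappa$. This is the global form of the factorization of \cite{BR}. It covers the cases $\cD\equiv0$ and $\cD\equiv\R^n$, as well as the fields of \cite[Example 2.1]{AR}, for which $\cD$ is spanned by $\partial/\partial x_3$. The $g_\alpha$ preserve $\cD$, so they project to complete commuting fields $\hat g_\alpha$ on $\R^\kappa$. Set
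$$\pi(u,x):=\exp\Big(-\sum_\alpha u_\alpha\hat g_\alpha\Big)(\Lambda(x)).$$
Fix $u_0\in U$. Each point of a level set of $\pi$ in $M$ is joined horizontally to the slice $u=u_0$ of that level set, which is a leaf of $\cD$. So the level sets are connected, and Proposition \ref{prop:closed}(i) applies. Hence all essentially bounded solutions of the quotient equation \eqref{QE} with $x(a)=\bar x$ are limit solutions, in agreement with the conjecture in \cite[Section 6.1]{AR}. The simple ones are exactly those that are bounded and of Baire class one.
\end{remark}

\subsection{A system with nonclosed orbits}

\begin{example}\label{ex:torus}
On $[0,1]$, with $U=[-1,1]^2$, $x=(s,\xi)\in\R\times\mathbb C^2$ and $\bar x=(0,1,1)$, consider
$$\dot s=\dot u_1,\qquad\dot\xi=X(\xi)\sin s\;\dot u_2,\qquad X(\xi):=(\mathrm i\,\xi_1,\ \mathrm i\sqrt2\,\xi_2).$$
Take $\Omega=\R\times\{|\xi_1|=|\xi_2|=1\}$. There $\cD$ is spanned by $(0,X)$, so (CR) holds.

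Along a horizontal path, $\pi:=s-u_1$ is constant, and $\xi$ follows the flow of $X$ for the time $\int\sin s\,du_2$. Rectangular loops, repeated if necessary, give this time any real value. The flow lines of $X$ are dense in the torus. So for $p,q\in M$ the closure of $\cO(p)$ contains the point that has the same $u$ and $\xi$ as $q$ and the same value of $\pi$ as $p$. Its distance from $q$ is $|\pi(p)-\pi(q)|$. As the orbits meeting $M_R$ are equibounded, (Q) holds.

For a continuous real function $\beta$ with $\beta(0)=0$, define $z_\beta$ by
$$u\equiv0,\qquad s\equiv0,\qquad\xi(t)=(1,e^{\mathrm i\beta(t)}).$$
It is a limit solution by Theorem \ref{th:limit}. On a regular interval $\theta\circ z_\beta$ is constant, so $z_\beta$ stays in one orbit. An orbit contains only countably many points with $u=0$, $s=0$ and $\xi_1=1$. Hence, for every $S$, the regular intervals are those on which $\beta$ is constant. Theorem \ref{th:main} gives two conclusions.
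\begin{itemize}
\item[1)] For $\beta(t)=t$, the convergence sets are exactly the meager sets. Thus this real analytic limit solution is not simple. Approximating sequences can converge to it almost everywhere, but each of them fails to do so on a residual set.
\item[2)] Let $Z\subset[0,1]$ be closed and nowhere dense, and let $\beta(t)$ be the measure of $Z\cap[0,t]$. Then $z_\beta$ is Lipschitz and simple, although \eqref{incl} fails almost everywhere on $Z$.
\end{itemize}
As the measure of $Z$ tends to $1$, the solutions in 2) converge uniformly to the one in 1). So, unlike maps of Baire class one, simple limit solutions are not stable under uniform limits.
\end{example}

\section{The general case}\label{sec:general}

Let $T$ be a nonempty countable set. We identify its subsets with points of the compact space $\{0,1\}^T$. A family of subsets is {\em hereditary} if it contains all subsets of its members, and {\em $F_\sigma$} if it is a countable union of closed families.

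\begin{theorem}\label{th:univ}
\begin{itemize}
\item[(i)] For any limit solution and any nonempty countable $T\subset[a,b]$, the convergence sets contained in $T$ form a hereditary $F_\sigma$ family that contains the singletons.
\item[(ii)] There is a system on $[0,3]$, with $n=4$, $U=[-1,1]^2$ and bounded smooth fields, that has the following property. Let $T\subset[1,2]$ be nonempty and countable, and let $\cK$ be a hereditary $F_\sigma$ family of subsets of $T$ containing the singletons. Then there is a bounded limit solution $z$, with input $u\equiv0$, such that a countable set $S\subset[0,3]$ is a convergence set of $z$ if and only if $S\cap T\in\cK$.
\end{itemize}
\end{theorem}

In particular, every finite simplicial complex occurs. If $T$ has $N+1\ge2$ points and $\cK$ consists of its proper subsets, then any $N$ times can be served by one sequence, but $T$ cannot. If $T$ is infinite and $\cK$ consists of its finite subsets, then all finite sets can be served, but $T$ cannot. So, requiring convergence at $N$ prescribed times gives a different notion of solution for each $N$, and even all these requirements together do not make a solution simple.

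\begin{proof}
(i) Let $\cK_R$ consist of the sets $S\subset T$ with the following property: for each finite $S_0\subset S$ and each $\eps>0$, some classical trajectory bounded by $R$ is $\eps$-close to $z$ on $S_0$ and in $L^1$. Membership depends only on finite subsets, so $\cK_R$ is closed. Exhausting $S$ by finite sets shows that the convergence sets in $T$ are the members of $\bigcup_{R\in\N}\cK_R$. The other two properties are immediate.

\smallskip
(ii) {\em The system.} Let $\Sigma$ be the set of pairs $(R,\sigma)$, where $R$ is a positive integer and $\sigma$ is a finite binary word, of length $|\sigma|$. Enumerate $\Sigma$ without repetitions as $(R_j,\sigma_j)$, $j\ge1$. Identify $\{0,1\}^\Sigma$ homeomorphically with a Cantor set $P\subset[2,3]$, and consider its nonempty closed subsets
$$P_{R,\sigma}:=\{q\in P:\ q(R,\sigma')=1\text{ for every initial segment $\sigma'$ of }\sigma\},$$
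where $\sigma'=\sigma$ is included. Let $A_j\subset\,]3/2,7/2[$ be the open neighborhood of $P_{R_j,\sigma_j}$ of radius $2^{-|\sigma_j|-1}$. Define
$$\Gamma_j:=\Big(\big(]-1,1[\,\cup A_j\big)\times\,]-1,R_j+1[\Big)\cup\Big(]-1,4[\,\times\,]R_j,R_j+1[\Big).$$
This is a connected open subset of $\R^2$, shaped like a comb. One tooth contains the origin, and a path in $\Gamma_j$ from it to the teeth over $A_j$ must rise above the height $R_j$.

Choose a bounded smooth function $h\ge0$ on $\R\times\R^2$ that is positive exactly on the open set $\bigcup_j\,]\frac1{j+1},\frac1j[\,\times\Gamma_j$. Choose a smooth $\chi\ge0$ that is positive exactly on $]0,1[$. The system has state $x=(s,y,\xi)\in\R\times\R\times\R^2$, initial value $\bar x=0$, and equations
$$\dot s=\dot u_1,\qquad\dot y=\chi(t)\sin s,\qquad\dot\xi=h(y,\xi)\,(\sin s,\sin2s)\,\dot u_2.$$

For $y_0\in\,]\frac1{j+1},\frac1j[$, the fields $G_1,G_2$ are tangent to the connected manifold
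\begin{equation}\label{comb}
\{u\in\inter U,\ s=u_1,\ y=y_0,\ \xi\in\Gamma_j\}.
\end{equation}
They are bracket generating on it. Indeed, for $k\ge1$ the only nonzero component of $(\operatorname{ad}G_1)^kG_2$ is the $\xi$-component $h\,\frac{d^k}{ds^k}(\sin s,\sin2s)$. These vectors span $\R^2$, by analyticity, because no nontrivial combination of $\sin s$ and $\sin2s$ is constant. By the Chow--Rashevskii theorem, any two points of \eqref{comb} are joined by a horizontal path inside it.

\smallskip
{\em The solution.} Write $T=\{r_1,r_2,\dots\}$, and view subsets of $T$ as binary sequences $\lambda$, completed by zeros if $T$ is finite. Let $\lambda|l$ be the word formed by the first $l$ terms. Write $\cK=\bigcup_{R\ge1}\cK_R$ with $\cK_R$ closed. Define $q_i\in P$ by
$$q_i(R,\sigma)=1\iff\text{some $\mu\in\cK_R$ begins with $\sigma$ and has }\mu_i=1.$$
Since $\cK_R$ is closed, for every binary sequence $\lambda$ we have
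\begin{equation}\label{code}
q_i\in P_{R,\lambda|l}\ \text{ for all }l\iff\lambda\in\cK_R\ \text{ and }\ \lambda_i=1.
\end{equation}
Let $z$ vanish identically, except that $\xi(r_i)=(q_i,0)$ for each $i$. We prove the stated equivalence. Applied to singletons, it shows that $z$ is a limit solution.

\smallskip
{\em Sufficiency.} Let $\lambda:=S\cap T\in\cK_R$, and let $S_0\subset S$ be finite. Take $l$ large, so that the index $j$ of $(R,\lambda|l)$ is large. Start from $u=0$, hold $u=(\eps,0)$ on $[1/3,2/3[$, and return to $u=0$, both jumps being along a segment. For a suitable $\eps=O(1/j)$, the system is then at rest with $s=0$, $\xi=0$ and $y\in\,]\frac1{j+1},\frac1j[$.

If $r_i\in S_0\cap T$, then $(q_i,0)\in\Gamma_j$ by \eqref{code}. At each such time, jump inside \eqref{comb} to the rest point with $u=0$ and $\xi=(q_i,0)$, and jump back shortly afterwards. This broken trajectory is as close to $z$ as we wish, on $S_0$ and in $L^1$. It is bounded, together with its paths, in terms of $R$ only. Remark \ref{rem:countable} applies.

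\smallskip
{\em Necessity.} Let $z_k=(u_k,s_k,y_k,\xi_k)$ be equibounded classical trajectories satisfying \eqref{conv}. As $\emptyset\in\cK$, we may assume that $S$ contains some $r_{i_0}$. On $[1,3]$ each $y_k$ is constant, and these constants tend to $0$ by $L^1$ convergence. Along a subsequence, $\xi_k(t^*)\to0$ for some $t^*\in[1,3]$, while $\xi_k(r_{i_0})\to(q_{i_0},0)$. So $\xi_k$ is not constant on $[1,3]$ for large $k$.

Zeros of $h(y_k,\cdot)$ are equilibria of the equation for $\xi$. By uniqueness, $h(y_k,\xi_k)>0$ throughout $[1,3]$. Hence $\xi_k([1,3])\subset\Gamma_{j_k}$ for indices $j_k\to\infty$. The path $\xi_k$ rises above the height $R_{j_k}$, so the $R_{j_k}$ are bounded. Along a further subsequence, $R_{j_k}=R$ is constant. Then $|\sigma_{j_k}|\to\infty$, and we may assume that $\sigma_{j_k}$ converges term by term to a sequence $\lambda$.

Let $r_i\in S\cap T$. Since $\xi_k(r_i)\to(q_i,0)$, the first coordinate of $\xi_k(r_i)$ lies in $A_{j_k}$ for large $k$. Therefore $\dist(q_i,P_{R,\sigma_{j_k}})\to0$. For each $l$, the closed set $P_{R,\lambda|l}$ eventually contains $P_{R,\sigma_{j_k}}$, so it contains $q_i$. By \eqref{code}, $\lambda\in\cK_R$ and $\lambda_i=1$. Thus $S\cap T$ is a subset of $\lambda\in\cK$, and belongs to $\cK$.
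\end{proof}

\section{Proofs of Theorems \ref{th:limit} and \ref{th:main}}\label{sec:proofs}

\subsection{Two lemmas}

Here, as above, the Chow--Rashevskii theorem is the statement that on a connected manifold any two points are joined by a concatenation of forward and backward flow lines of a bracket generating family of smooth fields \cite[Chapter 5]{AS}.

\begin{proof}[Proof of Lemma \ref{lem:box}]
The differential of $u$ maps $\Delta$ onto $\R^m$, so $(u,\theta)$ is a submersion near $p_0$. Complete it to a bi-Lipschitz smooth chart $(u,\nu,\theta)$ of $\R^m\times\Omega$, mapping a neighborhood $W_0$ of $p_0$, of diameter at most $1$, onto a product of three open balls. The {\em plaques} $\{\theta=\text{const}\}$ of this chart are integral manifolds of $\Delta$. Set $W:=W_0\cap M$.

Given $p,q\in W$, let $p'\in W$ have coordinates $(u(q),\nu(q),\theta(p))$. The first two relations in \eqref{box} hold. If $p'=p$, take the constant path. Otherwise let $\delta$ be the distance from $p$ to $p'$ in the chart, and let $B$ be the part of the plaque of $p$ at distance less than $2\delta$ from $p$ in the chart. Moving $u$ slightly towards an interior point of $U$, we join $p$ and $p'$ horizontally, within $B$, to points of $B^\circ:=B\cap\{u\in\inter U\}$. The manifold $B^\circ$ is convex in the chart, and the $G_\alpha$ are bracket generating on it. Hence a horizontal path in $B\cap M$ joins $p$ to $p'$. Its diameter in the chart is at most $4\delta$, and $\delta$ does not exceed the distance from $p$ to $q$ in the chart.
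\end{proof}

The next lemma is the classical category argument of Osgood and Baire.

\begin{lemma}\label{lem:baire}
Let continuous maps $\zeta_k$ on $[a,b]$ converge to $z$ on a set $E$. Then every $t\in E$ outside a meager set has the following property: for each $\eps>0$ there are a neighborhood $J$ of $t$ and an index $k_0$ such that
$$|\zeta_k(r)-z(t)|\le\eps\qquad\text{for all }r\in J,\ k\ge k_0.$$
In particular, $z|_E$ is continuous at such a point.
\end{lemma}

\begin{proof}
The sets $C_{k_0,i}:=\{r:|\zeta_k(r)-\zeta_l(r)|\le1/i\text{ for all }k,l\ge k_0\}$ are closed, so the union of their boundaries is meager. Let $t\in E$ lie outside this union, and let $3/i\le\eps$. Then $t$ is interior to some $C_{k_0,i}$. Take a neighborhood $J\subset C_{k_0,i}$ of $t$ on which $|\zeta_{k_0}-\zeta_{k_0}(t)|\le1/i$. Since $|\zeta_{k_0}(t)-z(t)|\le1/i$, the triangle inequality concludes.
\end{proof}

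\subsection{The ``only if'' parts}

We begin with Theorem \ref{th:limit}. A limit solution $z$ is essentially bounded. Let $(z^\tau_k)$ be a sequence serving the time $\tau$. As $D\pi\,G_\alpha=0$,
$$\pi(z_k^\tau(t))=\pi(z_k^\tau(a))+\int_a^tD\pi(z_k^\tau)F(r,z_k^\tau)\,dr.$$
By boundedness and $L^1$ convergence, these integrals converge uniformly in $t$ to the integral in \eqref{QE}. Taking $\tau=a$, we get $x(a)=\bar x$, and \eqref{QE} for almost every $t$. For any other $\tau$, the $L^1$ convergence of $\pi\circ z_k^\tau$ now forces $\pi(z_k^\tau(a))\to\pi(z(a))$. Evaluating at $t=\tau$ gives \eqref{QE} at $\tau$.

We turn to Theorem \ref{th:main}, assuming only (CR). Let equibounded classical trajectories $z_k$ satisfy \eqref{conv}. Then (A) holds. After passing to a subsequence, $z_k\to z$ on a set $E\supset S$ of full measure. Let $t\in S\,\cap\,]a,b[$ lie outside the meager set of Lemma \ref{lem:baire}. Choose a flow box $(W,\theta)$ containing $z(t)$, and $\eps>0$ such that
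$$K:=\{p\in M:|p-z(t)|\le\eps\}\subset W.$$
There is an open interval $J\subset\,]a,b[$ containing $t$ with $z_k(J)\subset K$ for all large $k$. Since $D\theta\,G_\alpha=0$ on $W$, for $t'\in J$ we have
\begin{align*}
\theta(z_k(t'))&=\theta(z_k(t))+\int_t^{t'}D\theta(z_k)F(r,z_k)\,dr\\
&\longrightarrow\ \theta(z(t))+\int_t^{t'}D\theta(z)F(r,z)\,dr=:\eta(t').
\end{align*}
Thus $z\in K$ and $\theta\circ z=\eta$ on $E\cap J$. So $J$ is regular, which proves (B). \qed

\subsection{The ``if'' parts}

Both follow from the next statement. For Theorem \ref{th:limit}, apply it to $S=\{\tau\}$, which satisfies (A) and (B) by Remark \ref{rem:AB}.

\begin{proposition}\label{prop:constr}
Assume (CR) and (Q). Let $z=(u,x)\in\cL^1([a,b];M)$ be essentially bounded and satisfy $x(a)=\bar x$ and \eqref{QE}. If (A) and (B) hold, then $S$ is a convergence set of $z$. The approximations can be chosen to start at $z(a)$.
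\end{proposition}

We shall follow a step approximation of $z$ by a broken trajectory. The jumps provided by (Q) may wander far from $z$, so they must eventually avoid each point of $S$. We can make them avoid a meager set. Near the remaining points, (B) lets us use the short jumps of a flow box instead.

\begin{proof}
{\em Step 1: the exceptional times.} Choose a maximal family of pairwise disjoint regular intervals $J_1,J_2,\dots$, possibly finite or empty, with data $(W_l,\theta_l,K_l,\eta_l)$. Subintervals of regular intervals are regular, so $\bigcup_lJ_l$ is dense in $\Reg(z,S)$. The difference of these two sets lies in the boundary of an open set, hence is nowhere dense. By (B), $S\setminus\bigcup_lJ_l$ is meager.

Let $\zeta_k$ be the continuous maps given by (A). We may assume that they converge almost everywhere. Let $E$ be the set of times $t$ at which $\zeta_k(t)\to z(t)$ and at which, if $t\in J_l$, also $z(t)\in K_l$ and $\theta_l(z(t))=\eta_l(t)$. Then $E$ contains $S$ and has full measure. Fix $R$ with $z(E\cup\{a\})\subset M_R$.

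By Lemma \ref{lem:baire}, there are closed nowhere dense sets $Z_1\subset Z_2\subset\cdots$ such that
\begin{equation}\label{generic}
\text{each }t\in S\setminus\textstyle\bigcup_kZ_k\text{ lies in some $J_l$, and $z|_E$ is continuous at }t.
\end{equation}

\smallskip
{\em Step 2: step functions.} For each $k$ choose a partition $(t_i)$ of mesh at most $1/k$, with no node in $Z_k$, such that $\zeta_k$ oscillates by at most $1/k$ on each cell $I_i$. Set $\tau_0:=a$. For $i\ge1$ choose $\tau_i\in E\cap I_i$ with
$$|z(\tau_i)-\zeta_k(\tau_i)|\le\inf_{E\cap I_i}|z-\zeta_k|+1/k.$$
Define $\hat z_k:=z(\tau_i)$ on $I_i$. (Recovering a Baire one function from its own samples is also the idea of \cite{DEO}.) For $t\in E\cap I_i$ with $i\ge1$,
\begin{align*}
|\hat z_k(t)-z(t)|&\le|z(\tau_i)-\zeta_k(\tau_i)|+|\zeta_k(\tau_i)-\zeta_k(t)|+|\zeta_k(t)-z(t)|\\
&\le2|\zeta_k(t)-z(t)|+2/k.
\end{align*}
Also $\hat z_k(a)=z(a)$. Hence $\hat z_k\to z$ everywhere on $E$, and in $L^1$.

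\smallskip
{\em Step 3: broken trajectories.} Let $R'\ge R+1$ and $C$ be given by (Q) for the radius $R+1$. Fix $j\in\N$. Call a node $t_i$ {\em local} if $[t_{i-1},t_{i+1}]\subset J_l$ for some $l\le j$, and {\em global} otherwise.

\begin{claim}
For all large $k$ there is a broken trajectory $w=w_{j,k}$ on the $k$-th partition, with $w(a)=z(a)$ and with all its paths in $M_{R'}$, such that
\begin{gather}
\label{track}\sup_{[a,b]}|w_{j,k}-\hat z_k|\to0\qquad\text{as }k\to\infty,\\
\label{short}\diam\gamma_i\le C_{W_l}\,|w(t_i-)-z(\tau_i)|\qquad\text{at every local node }t_i\in J_l.
\end{gather}
\end{claim}

Choose $r\in\,]0,1]$ such that, for each $l\le j$, all points of $M$ at distance at most $r$ from $K_l$ belong to $W_l$. The constants $c_0,c_1,\dots$ below may depend on $j$, but not on $k$ or $i$. We use that $\pi\circ z$ and the $\eta_l$ are Lipschitz in time, and that $D\pi\,F$ and $D\theta_l\,F$ are Lipschitz on $M_{R+1}$, uniformly in time.

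We construct $w$ cell by cell, starting from $w(a)=z(a)$, and set
$$\rho(t):=\frac1k+\int_a^t|w-z|.$$
Suppose that $w$ has been defined on $[a,t_i[$ and that $|w-\hat z_k|\le r$ there. Put $p:=w(t_i-)\in M_{R+1}$ and $q:=z(\tau_i)$.

If $t_i$ is global, use \eqref{errorbound} to choose a horizontal path $\gamma_i$ in $M_{R'}$ from $p$ to a point $w(t_i)$ with
$$|w(t_i)-q|\le C|\pi(p)-\pi(q)|+1/k.$$
The map $\pi\circ w$ has no jumps, and its derivative is $D\pi(w)F(t,w)$. Comparison with \eqref{QE} gives $|\pi(p)-\pi(z(t_i))|\le c_0\int_a^{t_i}|w-z|$. Moreover $|\pi(z(t_i))-\pi(q)|\le c_0/k$. Therefore
\begin{equation}\label{globalest}
|w(t_i)-z(\tau_i)|\le c_1\rho(t_i)\qquad\text{at a global node.}
\end{equation}

If $t_i\in J_l$ is local, then $z(\tau_{i-1})$ and $q$ lie in $K_l$, so $p,q\in W_l$. Take for $\gamma_i$ the path in \eqref{box}, and set $w(t_i):=p'$. This gives \eqref{short}, and $\gamma_i$ lies in $W_l\subset M_{R+1}$. Let $t_{i_0}$ be the last global node before $t_i$. It exists because $t_1$ is global. Since the intervals $J_1,J_2,\dots$ are disjoint, $[t_{i_0},t_{i+1}]\subset J_l$, and all nodes strictly between $t_{i_0}$ and $t_i$ use the flow box $(W_l,\theta_l)$. Thus $\theta_l\circ w$ has no jumps on $[t_{i_0},t_i[$, and comparison with \eqref{reg2} gives
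$$|\theta_l(p)-\eta_l(t_i)|\le|\theta_l(w(t_{i_0}))-\eta_l(t_{i_0})|+c_2\int_{t_{i_0}}^{t_i}|w-z|.$$
We have $\eta_l(\tau_{i_0})=\theta_l(z(\tau_{i_0}))$. So, by \eqref{globalest} at $t_{i_0}$, the first term on the right is at most $c_3\rho(t_{i_0})$. Also $|\eta_l(t_i)-\theta_l(q)|=|\eta_l(t_i)-\eta_l(\tau_i)|\le c_2/k$. By \eqref{box},
\begin{equation}\label{localest}
|w(t_i)-z(\tau_i)|\le c_4\rho(t_i)\qquad\text{at a local node.}
\end{equation}
Notice that \eqref{localest} rests on \eqref{globalest} only, and not on \eqref{localest} at earlier nodes. This is why the constants do not grow with $i$.

In both cases $w(t_i)\in M_{R'}$. Continue $w$ on $I_i$ by $\dot w=F(t,w)$, so that $|w-w(t_i)|\le c_5/k$ there. The same bound holds on $I_0$. Together with \eqref{globalest} and \eqref{localest}, this gives, for $t\in I_0\cup\dots\cup I_i$,
$$|w(t)-\hat z_k(t)|\le c_6\rho(t)\le c_6\Big(\frac1k+\|\hat z_k-z\|_1\Big)+c_6\int_a^t|w-\hat z_k|.$$
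By Gronwall's inequality,
$$|w(t)-\hat z_k(t)|\le c_6e^{c_6(b-a)}\Big(\frac1k+\|\hat z_k-z\|_1\Big).$$
The right-hand side does not depend on $i$, and tends to $0$ as $k\to\infty$. Once it is at most $r$, the construction proceeds from the first cell to the last, and \eqref{track} holds. The Claim is proved.

\smallskip
{\em Step 4: convergence.} Choose an increasing sequence $k(j)$ such that $w_j:=w_{j,k(j)}$ satisfies $\sup|w_j-\hat z_{k(j)}|\le1/j$. Apply Lemma \ref{lem:smooth} to $w_j$ with $\eps=1/j$. Take the transition intervals so short that each lies in one cell, their total length is at most $1/j$, and they miss the closed set $Z_{k(j)}$, which contains no node. We obtain equibounded classical trajectories $z_j$, with $z_j(a)=z(a)$ and
\begin{equation}\label{outside}
|z_j-\hat z_{k(j)}|\le2/j\qquad\text{outside the transition intervals.}
\end{equation}
Hence $\|z_j-z\|_1\to0$.

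Let $t\in S$. By \eqref{outside} and Step 2, $z_j(t)\to z(t)$ along those $j$ for which $t$ lies in no transition interval. If $t\in\bigcup_kZ_k$, this covers all large $j$.

Otherwise, by \eqref{generic}, $t\in J_l$ for some $l$, and $z|_E$ is continuous at $t$. Consider those $j$ for which $t$ lies in a transition interval, with node $t_i$ depending on $j$. For large $j$ we have $j\ge l$ and $[t_{i-1},t_{i+1}]\subset J_l$, so the node is local. The points $\tau_{i-1}$ and $\tau_i$ belong to $E$ and tend to $t$. Since $|w_j(t_i-)-z(\tau_{i-1})|\le1/j$, both $w_j(t_i-)$ and $z(\tau_i)$ tend to $z(t)$. By \eqref{short}, where $l$ is now fixed, the whole path $\gamma_i$ shrinks to $z(t)$. As $z_j(t)$ is within $1/j$ of this path, $z_j(t)\to z(t)$ along these $j$ too.
\end{proof}

\section{Open questions}\label{sec:open}

\subsection{Brackets of variable rank}
Hypothesis (CR) enters Theorem \ref{th:main} only through the flow boxes. We do not know what should replace condition (B) when the dimension of the orbits varies, since smooth local first integrals then no longer describe the local orbits.

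\subsection{Analytic systems}
The function $h$ in the proof of Theorem \ref{th:univ} is smooth but not analytic. Example \ref{ex:two} shows that analyticity does not make all finite sets convergence sets. It remains open whether one analytic system can realize all the families of Theorem \ref{th:univ}.

\begin{thebibliography}{99}

\bibitem{AS} A.A. Agrachev and Yu.L. Sachkov, {\em Control Theory from the Geometric Viewpoint}, Springer, Berlin, 2004.

\bibitem{AMR} M.S. Aronna, M. Motta and F. Rampazzo, Infimum gaps for limit solutions, {\em Set-Valued Var. Anal.} 23 (2015), 3--22.

\bibitem{AR} M.S. Aronna and F. Rampazzo, $\cL^1$ limit solutions for control systems, {\em J. Differential Equations} 258 (2015), 954--979.

\bibitem{BR} A. Bressan and F. Rampazzo, Impulsive control systems without commutativity assumptions, {\em J. Optim. Theory Appl.} 81 (1994), 435--457.

\bibitem{CLN} C. Camacho and A. Lins Neto, {\em Geometric Theory of Foliations}, Birkh\"auser, Boston, 1985.

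\bibitem{DEO} U.B. Darji, M.J. Evans and R.J. O'Malley, A first return characterization for Baire one functions, {\em Real Anal. Exchange} 19 (1993/94), 510--515.

\bibitem{Fos} M. Fosgerau, When are Borel functions Baire functions?, {\em Fund. Math.} 143 (1993), 137--152.

\bibitem{Kar} O. Karlova, On Baire classification of mappings with values in connected spaces, arXiv:1511.08981.

\bibitem{MS1} M. Motta and C. Sartori, Unbounded variation and solutions of impulsive control systems, arXiv:1705.01724.

\bibitem{MS2} M. Motta and C. Sartori, On $\cL^1$ limit solutions in impulsive control, arXiv:1706.00229.

\bibitem{SL} H.J. Sussmann and W. Liu, Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories, in {\em Proc. 30th IEEE Conference on Decision and Control}, 1991, 437--442.

\bibitem{Ves} L. Vesel\'y, Characterization of Baire-one functions between topological spaces, {\em Acta Univ. Carolin. Math. Phys.} 33 (1992), no. 2, 143--156.

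\end{thebibliography}

\end{document}
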